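# FLAT-TAILED PRIORS IN REGULARIZED ESTIMATION: NECESSARY AND SUFFICIENT CONDITIONS FOR BAYESIAN ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Bayes estimate is strongly robust if it stays within a bounded distance of the maximum likelihood estimate (MLE), and weakly robust if that distance is negligible compared with the conflict between prior and data. Li and Goel (2006) decided these properties for the posterior mode under three classes of smooth priors. We give necessary and sufficient conditions with no smoothness, convexity or symmetry assumption. For likelihoods with lighter than exponential tails, strong robustness is equivalent to a doubling condition on the prior that does not involve the likelihood. The result covers the posterior mode, mean and spatial median in every dimension. For log-likelihoods of power growth we also characterize weak robustness and every intermediate rate. For the posterior mean, we further give an exact criterion under log-concave likelihoods with exponential tails, and a Wiener-type theorem on vanishing prior influence.

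**Key words and phrases:** Bayesian robustness, bridge regression, doubling condition, Elastic Net, posterior mean, posterior mode, Tauberian theorem.

## 1. Introduction

A regularized estimate

$$\tilde\theta\in\arg\min_{\theta\in\mathbb R^p}\{-l(\theta|Y)+J(\theta)\},\tag{1.1}$$

with log-likelihood $l$ and penalty $J\ge0$, is a posterior mode for the prior $\pi\propto e^{-J}$. When the MLE $\hat\theta$ is far from the center of the prior, one would like the estimate to follow the data. Li and Goel (2006) formalized this as weak and strong Bayesian robustness. They compared $\tau=|\nabla\log\pi|$ with a likelihood gradient of order $|\theta-\hat\theta|^P$. By their Theorem 1, the mode is strongly robust if $\tau$ is bounded, only weakly robust if $\tau$ diverges at a power below $P$, and not robust if $\tau$ grows at least at power $P$. These classes are not exhaustive, and they exclude nonsmooth penalties. Their discussion raises the posterior mean, other likelihoods and the Elastic Net as further topics.

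Most related results are sufficient conditions. For bounded influence of the prior on the posterior mean, see Pericchi and Smith (1992) and Pericchi and Sansó (1995). For vanishing influence, see Dawid (1973), Carvalho, Polson and Scott (2010), the review by O'Hagan and Pericchi (2012), Gagnon (2023), and Bhadra and Polson (2026). In optimization it is standard that the proximal map of a Lipschitz penalty moves points by a bounded amount.

The closest exact results concern the normal likelihood. There the posterior mean is $x+\nabla\log m(x)$, where $m$ is the marginal density, so it is strongly robust exactly when $\log m$ is Lipschitz. Brown (1971) related this to bounded risk. Kumar and Magnus (2013) characterized vanishing influence for a scalar normal mean under regularity conditions on the prior. Hartigan (1996) gave an exact condition for the prior to wash out as the normal variance tends to zero.

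For a general likelihood there is no such formula for the mean, and the main difficulty is necessity. A posterior could lie far from $\hat\theta$ on several sides at once while its mean stays close. We show that this cannot happen for all data. If the prior fails our condition, there are arbitrarily large balls that the Bayes estimate avoids whenever the MLE falls in them.

Section 2 introduces a measure of tail flatness and states the main results. Section 3 applies them to common penalties. Section 4 treats likelihoods with exponential tails, and Section 5 treats vanishing influence. Section 6 lists what remains open, and Section 7 proves Theorems 1 and 2.

## 2. Flatness of the Prior and Sensitivity of the Estimate

Write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. We treat two cases together, each with its own set function $N$.

**Mode case.** The penalty $J:\mathbb R^p\to[0,\infty]$ is lower semicontinuous and not identically infinite. Put $N(A)=\sup_A e^{-J}$. A *Bayes estimate* $\tilde\theta$ is any solution of (1.1).

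**Mass case.** The prior $\Pi$ is a nonzero Borel measure with $\sup_x\Pi(B(x,1))<\infty$, scaled so that this supremum is at most one. All proper priors and all bounded densities qualify. Put $N=\Pi$ and fix $\kappa>0$. A *Bayes estimate* is any minimizer of $a\mapsto E(|a-\theta|^\kappa\mid Y)$. Thus $\kappa=2$ gives the mean and $\kappa=1$ the spatial median.

In both cases put $M(x)=N(B(x,1))\le1$.

### 2.1. Measuring tail behavior at a given scale

For $r>0$ define

$$\tau_r(x)=\frac1r\log\frac{N(B(x,2r))}{N(B(x,r))},\tag{2.1}$$

with $\tau_r(x)=\infty$ if the denominator vanishes. In the mode case with differentiable $J$, $\tau_r$ tends to Li and Goel's $\tau$ as $r\to0$. Robustness, however, is decided at large $r$.

A *gauge* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[1,\infty)$ with $\omega(t)/t\to0$. Every gauge satisfies

$$\omega(s+t)\le\omega(s)+\omega(t),\qquad \omega(ct)\le c\,\omega(t)\quad(c\ge1).\tag{2.2}$$

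**Definitions: Flat priors.** Given $P>0$, the prior is *$\omega$-flat* if there are $R\ge2$ and $\Lambda<\infty$ such that

$$\tau_{R\omega(|x|)}(x)\le\Lambda\,\omega(|x|)^P\quad\text{for all }x.\tag{2.3}$$

It is *flat* if this holds with $\omega\equiv1$. Flatness does not depend on $P$. It says that, for one radius $R\ge2$ and one constant $C$,

$$0<N(B(x,2R))\le C\,N(B(x,R))\quad\text{for all }x.$$

### 2.2. Degrees of Bayesian robustness

Let $Y$ range over a given collection of data sets, each with a chosen MLE $\hat\theta$. Constants never depend on $Y$.

**Definitions: Robust estimates.** An estimate $\tilde\theta(Y)$ is *$\omega$-robust* if $|\tilde\theta-\hat\theta|\le K\omega(|\hat\theta|)$ for some $K$ and all $Y$. It is *strongly robust* if this holds with $\omega\equiv1$. It is *weakly robust* if $|\tilde\theta-\hat\theta|/|\hat\theta|\to0$ as $|\hat\theta|\to\infty$.

By the triangle inequality, weak robustness is equivalent to Li and Goel's requirement that $|\tilde\theta-\hat\theta|/|\tilde\theta-\theta^*|\to0$, where $\theta^*$ is the center of the prior.

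### 2.3. Main results

We assume that $L_Y(\theta)=l(\hat\theta|Y)-l(\theta|Y)\ge0$ is continuous in $\theta$.

**Assumption 1.** There is $d<\infty$ such that every point of $\mathbb R^p$ is within distance $d$ of $\hat\theta(Y)$ for some $Y$.

**Assumption 2.** There are nondecreasing $\phi,\Phi:[0,\infty)\to[0,\infty)$, with $\phi(t)/t\to\infty$, such that

$$\phi(|\theta-\hat\theta|)\le L_Y(\theta)\le\Phi(|\theta-\hat\theta|).$$

**Assumption 3.** There are $P,a_0,a_1,a_2>0$ such that, with $q=P+1$,

$$a_1|\theta-\hat\theta|^q-a_0\le L_Y(\theta)\le a_2|\theta-\hat\theta|^q+a_0.$$

Assumption 3 implies Assumption 2. Under either one, the likelihood may be multimodal and its shape may change with $Y$.

**Theorem 1.** *Suppose that Assumption 2 holds and $\omega\equiv1$, or that Assumption 3 holds and $\omega$ is any gauge. In both the mode case and the mass case, the following hold.*

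1. *If the prior is $\omega$-flat, every Bayes estimate is $\omega$-robust. In the mass case, moreover, there is $K$ such that*
$$E\Big[\exp\Big\{\frac{|\theta-\hat\theta|}{K\omega(|\hat\theta|)}\Big\}\,\Big|\,Y\Big]\le2\quad\text{for all }Y.\tag{2.4}$$
2. *If the prior is not $\omega$-flat, then for every $K$ there is a ball $\mathcal B=B(c,K\omega(|c|))$ such that, whenever $\hat\theta\in\mathcal B$, no Bayes estimate lies in $\mathcal B$.*
3. *Under Assumption 1, a Bayes estimate is $\omega$-robust if and only if the prior is $\omega$-flat.*

In particular, suppose the posterior mean is strongly robust for one likelihood satisfying Assumptions 1 and 2. Then the whole posterior concentrates around the MLE, as in (2.4) with $\omega\equiv1$, for every such likelihood.

**Theorem 2.** *Under Assumptions 1 and 3, the following are equivalent in both cases.*

1. *Some, or equivalently every, Bayes estimate is weakly robust.*
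2. *For every $\epsilon>0$, $\ \log N(B(x,\epsilon|x|))=o(|x|^{P+1})$ as $|x|\to\infty$.*
3. *The prior is $\omega$-flat for some gauge $\omega$.*

We shall also use a consequence of Lemma 1 in Section 7. For an $\omega$-flat prior there are $\sigma$ and $K$ such that each $x$ has a point $z\in B(x,K\omega(|x|))$ with

$$M(\theta)\le2M(z)\exp\{\sigma|\theta-x|\,\omega(|x|+|\theta-x|)^P\}\quad\text{for all }\theta.\tag{2.5}$$

Fixing one $\theta$ with $M(\theta)>0$ gives

$$-\log M(z)=O(|x|\,\omega(|x|)^P)\quad\text{as }|x|\to\infty.\tag{2.6}$$

Under Assumption 1, these theorems recover Li and Goel's classification for likelihoods that obey both of their gradient bounds. To see this, let $F\ge0$ be differentiable with $|\nabla F|\ge s>0$ on $B(\theta,r)$. The minimum of $F(y)+s|y-\theta|/2$ over this ball cannot be interior, so $F(\theta)\ge sr/2$. Taking $F=L_Y$ and $r=|\theta-\hat\theta|/2$ gives the lower bound in Assumption 3, and the mean value theorem gives the upper bound. Now take $F=J$.

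- In their Class 1, $J\ge c|\theta|^{P+1}$ for large $|\theta|$, so condition 2 of Theorem 2 fails.
- In Class 2, $J=o(|\theta|^{P+1})$ and $J/|\theta|\to\infty$. Condition 2 holds, but (2.6) fails for $\omega\equiv1$.
- In Class 3, $J$ is Lipschitz, so the prior is flat.

Theorem 1 also carries Brown's (1971) link between bounded risk and bounded shrinkage beyond the normal likelihood and the posterior mean.

**Corollary 1.** *Let Assumption 2 hold on the whole sample space. Suppose that $\sup_\theta E_\theta|\hat\theta-\theta|^2<\infty$, and let $\tilde\theta$ be a measurable Bayes estimate. If the prior is flat, $\tilde\theta$ has bounded quadratic risk. Otherwise*

$$\sup_\theta P_\theta(|\tilde\theta-\theta|>K)=1\quad\text{for every }K.$$

**Proof.** The first claim follows from part 1 of Theorem 1. For the second, apply part 2 with radius $K'\ge K$. Then $P_c(|\tilde\theta-c|>K)\ge P_c(|\hat\theta-c|\le K')$. The right side tends to one as $K'\to\infty$, uniformly in $c$. ∎

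## 3. Bridge Regression, Elastic Net and Nonconvex Penalties

In this section the mass case refers to $\Pi(d\theta)\propto e^{-J(\theta)}d\theta$. For convex penalties the two cases agree.

**Corollary 2.** *Let Assumptions 1 and 3 hold, and let $J\ge0$ be finite and convex. In both cases, a Bayes estimate is $\omega$-robust if and only if $J(\theta)=O(|\theta|\omega(|\theta|)^P)$ as $|\theta|\to\infty$. It is weakly robust if and only if $J(\theta)=o(|\theta|^{P+1})$.*

**Proof.** Let the prior be $\omega$-flat. By (2.6), within distance $o(t)$ of each vertex of $[-2t,2t]^p$ there is a point where $J=O(t\omega(t)^P)$. For large $t$ the convex hull of these points contains $B(0,t)$, so the same bound holds there.

Conversely, this bound and convexity make $J$ Lipschitz on $B(0,t)$ with constant $O(\omega(t)^P)$. The oscillation of $J$ on $B(x,4\omega(|x|))$ is then $O(\omega(|x|)^q)$, which gives (2.3) with $R=2$.

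Finally, $J=o(|\theta|^q)$ implies condition 2 of Theorem 2, and by the first paragraph it follows from condition 3. ∎

Without convexity, the prior is flat in both cases whenever $|J(\theta)-J(\theta')|$ is bounded for $|\theta-\theta'|\le1$. Table 1 collects the consequences.

**Table 1.** The smallest gauge, up to constants, for which the Bayes estimates are $\omega$-robust.

| Penalty | $\omega(t)$ |
|---|---|
| $\ell_0$, SCAD, group LASSO, $t$-prior, bridge with exponent $\gamma\le1$ | $1$ |
| Bridge, $1<\gamma<P+1$ | $(1+t)^{(\gamma-1)/P}$ |
| Elastic Net, $P>1$ | $(1+t)^{1/P}$ |
| Bridge, $\gamma\ge P+1$; Elastic Net, $P\le1$ | none (not weakly robust) |

Neither the gradient nor the weight of the tail decides robustness. For $p=1$, the penalty $\log(1+\theta^2)+1+\sin e^\theta$ gives a flat prior, although its derivative has no polynomial bound. On the other hand, multiply the Cauchy density by $2^{-j}$ on each interval $(2^j,2^j+j)$, $j\ge1$. The result lies between two polynomial tails and is weakly robust. It is not strongly robust, because $\tau_R(2^j+3R/2)\to\infty$ for every $R$.

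## 4. Likelihoods with Exponential Tails

In this section and the next we work in the mass case with a location family. That is, $x=\hat\theta$ ranges over $\mathbb R^p$ and $L_Y(\theta)=L(\theta-x)$, where $L\ge0=L(0)$. Linear regression has this form when the residual vector is held fixed. Write $\delta(x)$ for the posterior mean.

Laplace, logistic and Huber errors violate Assumption 2. They are covered by the following condition.

**Assumption 4.** $L$ is finite and convex, $L(u)\to\infty$ as $|u|\to\infty$, and $L^\infty(u)=\lim_{t\to\infty}L(tu)/t$ is finite on some nonempty open set.

**Theorem 3.** *Under Assumption 4, the following are equivalent.*

1. *The posterior mean is strongly robust.*
2. $\sup_xE(|\theta-x|\mid x)<\infty$.
3. *There are $R$ and $C$ such that, for all $x$,*
$$\int|\theta-x|\,e^{-L(\theta-x)}\,\Pi(d\theta)\le C\,\Pi(B(x,R)).$$

**Proof.** Put $f=e^{-L}$ and $m(x)=\int f(\theta-x)\Pi(d\theta)$. Since $m(x)\ge\Pi(B(x,R))\min_{B(0,R)}f$, condition 3 implies 2. Clearly 2 implies 1.

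Assume 1, and let $s(x)=\delta(x)-x$ satisfy $|s|\le K$. We use integration by parts in the manner of Stein (1981). Convexity gives $L(u)\ge c|u|-C$ for some $c>0$. It also gives, almost everywhere, $u\cdot\nabla L\ge0$ and $|\nabla L|\le u\cdot\nabla L+\max_{B(0,1)}L$. Integrating along rays,

$$\int(1+|u|)(u\cdot\nabla L)f\,du=\int\{p+(p+1)|u|\}f\,du<\infty.$$

Thus $f$ and $uf$ belong to $W^{1,1}$. As $M$ is bounded, $m$ and $ms$ are continuous and locally in $W^{1,1}$, with derivatives obtained under the integral sign. Writing $u=\theta-x$, the quotient rule and convexity give, for almost every $x$,

$$p+\operatorname{div}s(x)=E\{(u-s(x))\cdot\nabla L(u)\mid x\}\ge E\{L(u)\mid x\}-L(s(x)).\tag{4.1}$$

The convex function $L^\infty$ is bounded by some $b$ on some ball $U$. Hence $L(u+h)\le L(u)+b$ for all $u$ and all $h\in U$. Fix a smooth probability density $\eta$ supported in $U$. By (4.1), for every $x$,

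$$\int\eta(x-y)\,E\{L(\theta-y)\mid y\}\,dy\le p+\max_{B(0,K)}L+K\int|\nabla\eta|.$$

So there is $y=x-h$, with $h\in U$, such that $E(|\theta-y|\mid y)\le C_1$, where $C_1$ does not depend on $x$. Markov's inequality and $f\le1$ give $m(y)\le2\Pi(B(y,2C_1))$. Since $f(\theta-x)\le e^bf(\theta-y)$,

$$\int|\theta-x|f(\theta-x)\Pi(d\theta)\le e^b(C_1+|h|)\,m(y)\le2e^b(C_1+|h|)\,\Pi(B(x,2C_1+|h|)).$$

As $U$ is bounded, this is condition 3. ∎

**Corollary 3.** *Let Assumption 4 hold, and let $\Pi(d\theta)\propto e^{-J(\theta)}d\theta$ with $J$ a seminorm. The posterior mean is strongly robust if and only if $J(u)<L^\infty(u)$ for all $u\ne0$.*

**Proof.** Since $J$ is Lipschitz, condition 3 of Theorem 3 is equivalent to

$$\sup_x\int|u|\exp\{-L(u)+J(x)-J(x+u)\}\,du<\infty.\tag{4.2}$$

Suppose that $J<L^\infty$ off the origin. As $L(tu)/t$ increases with $t$, compactness of the sphere gives $L(u)-J(u)\ge c|u|$ for some $c>0$ and all large $|u|$. Together with $J(x)-J(x+u)\le J(u)$, this proves (4.2).

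Conversely, assume (4.2) and fix a unit vector $n$. The monotone limit $h(u)=\lim_{t\to\infty}\{J(u-tn)-J(tn)\}$ is finite and convex, and $h(sn)=-sJ(n)$. By Fatou's lemma, $e^{-L-h}$ is integrable. A positive integrable log-concave function decays exponentially, so $L^\infty(n)>J(n)$. ∎

For regression with a full-rank design $X$ and standard Laplace or logistic errors, $L^\infty(u)=\|Xu\|_1$. The posterior mean under the LASSO prior $e^{-\lambda\|\theta\|_1}$ is therefore strongly robust exactly when

$$\lambda<\min_{u\ne0}\|Xu\|_1/\|u\|_1.$$

This prior is flat for every $\lambda$, so linear growth of $\phi$ would not suffice in Theorem 1.

## 5. Vanishing Influence of the Prior

Now let $L$ be continuous with $L(u)/|u|\to\infty$. Convexity is not required, and Assumptions 1 and 2 hold. Let $f\propto e^{-L}$ be a probability density with mean $\mu$, and put

$$f_0(u)=f(u+\mu),\qquad\chi(\xi)=\int e^{i\xi\cdot u}f_0(u)\,du.$$

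The uniform prior has posterior mean $x+\mu$. We say that $\Pi$ is *rejected* if $\delta(x)-x-\mu\to0$ as $|x|\to\infty$. We call $\Pi$ *asymptotically uniform* if $\Pi(x+\cdot)/\Pi(B(x,1))$ is defined for large $|x|$ and converges vaguely to a multiple of Lebesgue measure as $|x|\to\infty$.

**Theorem 4.**

1. *Every asymptotically uniform prior is rejected.*
2. *If $\nabla\chi(\xi)\ne0$ for all $\xi\ne0$, every rejected prior is asymptotically uniform.*
3. *Otherwise, some proper prior with a smooth positive density is rejected but is not asymptotically uniform.*

**Proof.** We begin with a compactness statement. If $\Pi$ is flat, then by (2.5) there is $R$ such that the measures $\nu_x=\Pi(x+\cdot)/\Pi(B(x,R))$ satisfy

$$\nu_x(B(0,R))=1,\qquad\nu_x(B(y,1))\le2e^{\sigma|y|}.\tag{5.1}$$

Every sequence of them therefore has a subsequence that converges vaguely to a nonzero measure $\nu$ with $\nu(B(y,1))\le Ce^{\sigma|y|}$. Along it, integrals of continuous functions that decay faster than every exponential also converge.

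*Part 1.* Choose $R\ge2$ so large that every open ball of radius $R$ has positive mass. Then $\Pi(B(x,2R))/\Pi(B(x,R))$ is bounded on compact sets and tends to $2^p$ at infinity. So $\Pi$ is flat, and (5.1) gives $\delta(x)-x=\int uf\,d\nu_x/\int f\,d\nu_x\to\mu$.

*Part 2.* Let $\Pi$ be rejected. Since $\delta$ is continuous, $\delta(x)-x$ is bounded, and $\Pi$ is flat by Theorem 1. Let $\nu$ be a limit of $\nu_{x_j}$ with $|x_j|\to\infty$. Rejection along $x_j+y-\mu$ gives

$$\int(\theta-y)f_0(\theta-y)\,\nu(d\theta)=0\quad\text{for all }y.\tag{5.2}$$

It suffices to show that $\nu$ is a multiple of Lebesgue measure.

We first show that $\nu$ grows at most polynomially. Put $S=\sigma+1$ and, for $r\ge1$,

$$G(y)=S\sqrt{S^2r^4+|y|^2}-S^2r^2.$$

Then $|\nabla G|\le S$, $\|\nabla^2G\|\le r^{-2}$ and $0\le G(y)\le|y|^2/(2r^2)$, and $e^{-G}$ is $\nu$-integrable. Take the inner product of (5.2) with $\nabla G(y)e^{-G(y)}$ and integrate in $y$. Fubini's theorem gives

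$$\int e^{-G(\theta)}I(\theta)\,\nu(d\theta)=0,\qquad I(\theta)=\int u\cdot\nabla G(\theta-u)\,e^{G(\theta)-G(\theta-u)}f_0(u)\,du.$$

With $t=\nabla G(\theta)$ we have

$$|\nabla G(\theta-u)-t|\le\frac{|u|}{r^2},\qquad\big|e^{G(\theta)-G(\theta-u)}-e^{t\cdot u}\big|\le\frac{|u|^2e^{S|u|}}{2r^2}.$$

Since $f_0$ has mean zero and $s(e^s-1)\ge s^2e^{-|s|}$,

$$I(\theta)\ge\int(t\cdot u)(e^{t\cdot u}-1)f_0(u)\,du-Cr^{-2}\ge c|t|^2-Cr^{-2},$$

where $c,C>0$ do not depend on $r$ or $\theta$. Hence, with $C_0=C/c$,

$$\int(r^2|\nabla G|^2-C_0)\,e^{-G}\,d\nu\le0.$$

Let $A=2\sqrt{C_0}$. If $r\ge A/S$ and $|\theta|\ge Ar$, then $r^2|\nabla G(\theta)|^2\ge2C_0$. It follows that $\int_{|\theta|>Ar}e^{-G}d\nu\le\nu(B(0,Ar))$, and therefore

$$\nu(B(0,2Ar))\le(1+e^{2A^2})\,\nu(B(0,Ar))$$

for all large $r$. So $\nu$ is a tempered distribution.

The last step is the division argument behind Wiener's (1932) Tauberian theorem. Near the origin, $\nabla\chi(\xi)=H(\xi)\xi$, where $H$ is smooth and $-H(0)$ is the invertible covariance matrix of $f$. Near any other point, some $\partial_j\chi$ does not vanish. By a partition of unity, each coordinate $\xi_k$ is a linear combination of the $\partial_j\chi$ with smooth coefficients. Consequently, if the Fourier transform of $h$ is smooth and compactly supported, then

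$$\partial_kh=\sum_j(u_jf_0)*\varphi_j$$

for some Schwartz functions $\varphi_j$. By (5.2), $\int\partial_kh\,d\nu=0$. Such $h$ are dense in the Schwartz space, so $\nabla\nu=0$, as required.

*Part 3.* Let $\nabla\chi(\xi)=0$ with $\xi\ne0$, and take

$$\pi(\theta)\propto\{2+\cos(\xi\cdot\theta)\}\,\pi_0(\theta),\qquad\pi_0(\theta)=(1+|\theta|^2)^{-p}.$$

The ratio $\pi_0(x+u)/\pi_0(x)$ tends to one and is at most $2^p(1+|u|^2)^p$. The oscillation thus persists at infinity, so the prior is not asymptotically uniform. Also,

$$\delta(x)-x-\mu=\frac{\int(u-\mu)f(u)\{2+\cos(\xi\cdot(x+u))\}\,du+o(1)}{\int f(u)\{2+\cos(\xi\cdot(x+u))\}\,du+o(1)}.$$

The upper integral is zero and the lower one is at least one. ∎

**Corollary 4.** *Let $L(u)=|u|^q$ with $q>1$. The rejected priors are exactly the asymptotically uniform ones if and only if $q\le2$.*

**Proof.** For $q\le2$, Bernstein's theorem shows that $f$ is a scale mixture of centered normal densities. Hence $\xi\cdot\nabla\chi(\xi)<0$ for $\xi\ne0$.

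Let $q>2$. The function $\chi$ is real and radial, equals one at the origin, and vanishes at infinity. If it had no other critical point it would be positive. By Fourier inversion, $e^{-|u|^q}$ would then be a characteristic function. This is impossible, because it is nonconstant and its Hessian vanishes at the origin. ∎

The case $q=2$ answers the question of Kumar and Magnus (2013) in every dimension, for all proper priors.

## 6. Discussion and Future Work

For light-tailed likelihoods, strong robustness is a property of the prior alone. The mode depends on the height of the prior over balls of a fixed large radius, and the mean and median depend on its mass over those balls. The two criteria can differ for irregular priors, but they agree for convex penalties.

Several questions remain. Our constants depend on $p$, and we have not optimized them. Assumption 2 excludes models such as Poisson regression, in which the curvature varies without bound as $\hat\theta$ moves. Theorem 3 concerns only the posterior mean, and likelihoods with polynomial tails are not treated.

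## 7. Proofs of Theorems 1 and 2

The idea is to touch $\log M$ from above by a steep cone, a device familiar from Ekeland's (1974) variational principle. If the prior is not flat, contact occurs far from the vertex, where the cone is nearly a hyperplane. The posterior is then pushed to one side, whatever the shape of the likelihood.

**Notation.** In the first setting of Theorem 1, where $\omega\equiv1$, put $P=1$ and $q=2$. In the second, put $\phi(t)=(a_1t^q-a_0)_+$ and $\Phi(t)=a_2t^q+a_0$. Set $\phi=0$ on negative arguments. In either setting, every value $w$ of $\omega$ satisfies

$$w^q\phi(|\theta-\hat\theta|/w)\le L_Y(\theta)\le w^q\Phi(|\theta-\hat\theta|/w).\tag{7.1}$$

Put $\psi(s)=s\{2\omega(s)\}^P\ge s$. In either setting,

$$\psi(s)/\phi(s-k)\to0\quad\text{as }s\to\infty,\text{ for each fixed }k.\tag{7.2}$$

For $\sigma>0$ let $g_x(s)=\sigma\int_0^s\omega(|x|+t)^P\,dt$. If $D\ge0$ and $w=\omega(|x|+D)$, then (2.2) gives

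$$g_x(D+ws)-g_x(D)\le\sigma w^q\psi(s)\qquad(s\ge0),\tag{7.3}$$

$$g_x(D)-g_x(D-w)\ge\sigma2^{-P}w^q\qquad(D\ge2w).\tag{7.4}$$

Call $z$ a *$\sigma$-contact point for $x$* if

$$M(\theta)\le2M(z)\exp\{g_x(|\theta-x|)-g_x(|z-x|)\}\quad\text{for all }\theta.\tag{7.5}$$

Such points exist and have $M(z)>0$, because the supremum of $M(\theta)e^{-g_x(|\theta-x|)}$ lies in $(0,1]$.

We record two elementary bounds. A ball of radius $r\ge1$ is covered by at most $(3r)^p\le e^{2pr}$ unit balls centered in it, so

$$N(B(y,r))\le(3r)^p\sup_{B(y,r)}M\le e^{2pr}\sup_{B(y,r)}M.\tag{7.6}$$

In the mass case, comparing the posterior losses of $\tilde\theta$ and $\hat\theta$ gives

$$|\tilde\theta-\hat\theta|^\kappa\le2^{\kappa+1}E(|\theta-\hat\theta|^\kappa\mid Y).\tag{7.7}$$

**Lemma 1.** *The prior is $\omega$-flat if and only if there are $\sigma$ and $K$ such that $|z-x|\le K\omega(|x|)$ for every $x$ and every $\sigma$-contact point $z$ for $x$.*

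**Proof.** Suppose that such $\sigma$ and $K$ exist. Put $R=K+2$, $w=\omega(|x|)$ and $r=Rw$, and let $z$ be a contact point for $x$. Then $0<M(z)\le N(B(x,r))$. By (7.5), (7.6) and (7.3) with $D=0$,

$$r\,\tau_r(x)\le4pr+\log2+\sigma w^q\psi(2R).$$

This gives (2.3).

Conversely, assume (2.3). Put $r(y)=R\omega(|y|)\ge2$ and $\sigma=2(\Lambda+2p+1)$. Suppose that a contact point $z$ has $D=|z-x|\ge2r(x)$. By continuity, some $y$ on the segment from $z$ to $x$ satisfies $|z-y|=2r(y)-1$. Write $r=r(y)$. Since $B(z,1)\subset B(y,2r)$, (2.3) and (7.6) give

$$M(z)\le\exp\{(\Lambda+2p)\,r\,\omega(|y|)^P\}\sup_{B(y,r)}M.$$

Every $\theta\in B(y,r)$ has $|\theta-x|\le D-r+1$. Also $|y|\le|x|+D-r+1$. Hence

$$g_x(D)-g_x(|\theta-x|)\ge\sigma(r-1)\,\omega(|y|)^P\ge\tfrac12\sigma r\,\omega(|y|)^P.$$

Now (7.5) yields $M(z)\le2e^{-r}M(z)<M(z)$, a contradiction. So $K=2R$ works. ∎

Lemma 1 and (7.5) prove (2.5).

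**Lemma 2.** *Let $z$ be a $\sigma$-contact point for $x$, and put $D=|z-x|$ and $w=\omega(|x|+D)$. For $k>0$ and $v\in\mathbb R^p$ define*

$$\Gamma(v)=w^{-q}\{g_x(|z+wv-x|)-g_x(D)\},$$

$$b(v)=\Gamma(v)+\Phi(k+1)-\phi(|v|-k-1)+|v|+p+2.$$

*Let $Y$ satisfy $|\hat\theta-z|\le kw$. In the mode case, every mode $z+wv$ has $b(v)>0$. In the mass case, every Borel set $A$ satisfies*

$$E(e^{|\theta-z|/w}1_A\mid Y)\le\Pi(B(z,1)\mid Y)\,\frac1V\int_{A'}e^{w^qb(v)}\,dv,\tag{7.8}$$

*where $V$ is the volume of the unit ball and $A'=\{v:\operatorname{dist}(z+wv,A)\le1\}$.*

**Proof.** By (7.1) and $w\ge1$, we have $L_Y\le w^q\Phi(k+1)$ on $B(z,1)$, and $L_Y\ge w^q\phi(|v|-k-1)$ on $B(z+wv,1)$. By (7.5), $M(z+wv)\le2M(z)e^{w^q\Gamma(v)}$.

Comparing a mode $z+wv$ with the points of $B(z,1)$ gives

$$M(z)e^{-w^q\Phi(k+1)}\le2M(z)e^{w^q\{\Gamma(v)-\phi(|v|-k-1)\}},$$

which implies $b(v)>0$.

In the mass case, put $h(\theta)=e^{|\theta-z|/w-L_Y(\theta)}$. By Fubini's theorem,

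$$\int_Ah\,d\Pi=\frac{w^p}V\int_{A'}\int_{A\cap B(z+wv,1)}h\,d\Pi\,dv\le\frac{2w^pM(z)}V\int_{A'}e^{|v|+1+w^q\{\Gamma(v)-\phi(|v|-k-1)\}}\,dv.$$

Now use $M(z)\le e^{w^q\Phi(k+1)}\int_{B(z,1)}e^{-L_Y}d\Pi$ and $2w^pe^{|v|+1}\le e^{w^q(|v|+p+2)}$, and divide by $\int e^{-L_Y}d\Pi$. ∎

Note that $\Gamma(v)\le\sigma\psi(|v|)$ by (7.3). Put $C_p=V^{-1}\int e^{-|v|}dv$.

**Proof of Theorem 1.** *Part 1.* Take $\sigma$ and $K$ from Lemma 1, and apply Lemma 2 with $x=\hat\theta$ and $k=K$. By (2.2),

$$\omega(|\hat\theta|)\le w\le\{1+\omega(K)\}\,\omega(|\hat\theta|).$$

By (7.2) there is $T$, independent of $Y$, such that $b(v)\le-|v|$ for $|v|\ge T$. Every mode is therefore within $Tw$ of $z$, and so within $(T+K)w$ of $\hat\theta$.

In the mass case, (7.8) with $A=\{|\theta-z|\ge(T+1)w\}$ gives

$$E(e^{|\theta-\hat\theta|/w}\mid Y)\le e^K(e^{T+1}+C_p).$$

Jensen's inequality gives (2.4) with a larger constant, and (7.7) gives $\omega$-robustness.

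*Part 2.* Fix $k\ge10$ and $\ell>0$, and put

$$F(s)=\Phi(k+1)-\phi(s-k-1)+2s+p+2.$$

By (7.2), $F$ is bounded above on $[0,\infty)$. First choose $\sigma$ with $\sigma2^{-P}\ge\ell+\sup F$. Then choose $T\ge2$ with $\sigma\psi(s)+F(s)\le-\ell$ for all $s\ge T$.

For this $\sigma$, the ratio $D/w$ of Lemma 2 is unbounded over contact pairs $(x,z)$. Indeed, if $D\le Rw$ always, then

$$D\le R\omega(|x|)+R\omega(D)\le R\omega(|x|)+D/2+C,$$

and the prior would be $\omega$-flat by Lemma 1. Choose a pair with $D\ge T^2w$, and put $n=(z-x)/D$.

If $|v|\le T$ and $v\cdot n\le-2$, then

$$|z+wv-x|^2\le D^2-4Dw+T^2w^2\le(D-w)^2,$$

so $\Gamma(v)\le-\sigma2^{-P}$ by (7.4). Together with the choice of $T$, this gives

$$b(v)\le-\ell-|v|\quad\text{whenever }v\cdot n\le-2.$$

Let $A=\{\theta:(\theta-z)\cdot n\le-3w\}$, and let $Y$ be any data set with $|\hat\theta-z|\le kw$. By Lemma 2, no mode lies in $A$, and in the mass case

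$$E(e^{|\theta-z|/w}1_A\mid Y)\le C_pe^{-\ell}\,\Pi(B(z,1)\mid Y).\tag{7.9}$$

We claim that, for large $\ell$, no Bayes estimate lies in

$$H=\{z+w\alpha:\ |\alpha|\le k,\ \alpha\cdot n\le-4\}.$$

In the mode case this follows from $H\subset A$. In the mass case, fix such an $\alpha$ and put

$$U=(\theta-z)/w,\qquad\Delta=|U-\alpha|^\kappa-|U-\alpha-n|^\kappa.$$

Outside $A$ we have $(U-\alpha)\cdot n\ge1$, so $|U-\alpha|^2-|U-\alpha-n|^2\ge1$ and $\Delta>0$. On $B(z,1)$, which is disjoint from $A$, we also have $|U-\alpha|\le k+1$, so $\Delta\ge c_1>0$ there. On $A$ we have $\Delta\ge-(|U|+k+1)^\kappa\ge-c_2e^{|U|}$. The constants $c_1$ and $c_2$ depend only on $k$ and $\kappa$. By (7.9),

$$E(\Delta\mid Y)\ge(c_1-c_2C_pe^{-\ell})\,\Pi(B(z,1)\mid Y).$$

This is positive if $\ell$ was chosen large in terms of $k$, $\kappa$ and $p$. Then $z+w(\alpha+n)$ has strictly smaller posterior loss than $z+w\alpha$, which proves the claim.

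Put $c=z-(k/2)wn$. Then

$$B(c,(k/2-4)w)\subset H\subset B(z,kw).$$

Since $|z|\le|x|+D$, (2.2) gives $\omega(|c|)\le w\{1+\omega(k)\}$. Finally, $(k/2-4)/\{1+\omega(k)\}\to\infty$ as $k\to\infty$. For large $k$, the ball $B(c,K\omega(|c|))$ thus lies in $H$ and has the required property.

*Part 3.* Sufficiency is part 1. If the prior is not $\omega$-flat, take the ball of part 2 with $K>d$, and choose $Y$ with $|\hat\theta-c|\le d$. Every Bayes estimate then satisfies

$$|\tilde\theta-\hat\theta|\ge(K-d)\,\omega(|c|)\ge\frac{K-d}{1+\omega(d)}\,\omega(|\hat\theta|).$$

Since $K$ is arbitrary, no Bayes estimate is $\omega$-robust. ∎

**Proof of Theorem 2.** We first show that there is $C$ such that

$$r\ge1\ \text{ and }\ N(B(\hat\theta,r))\ge e^{-r^q}\quad\Longrightarrow\quad|\tilde\theta-\hat\theta|\le Cr.\tag{7.10}$$

For a mode, comparison with the points of $B(\hat\theta,r)$ gives $a_1|\tilde\theta-\hat\theta|^q\le(a_2+1)r^q+2a_0$.

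In the mass case, $\int e^{-L_Y}d\Pi\ge e^{-(a_2+1)r^q-a_0}$. On the set where $a_1|\theta-\hat\theta|^q\ge2(a_2+1)r^q$, the posterior density with respect to $\Pi$ is therefore at most $\exp\{2a_0-a_1|\theta-\hat\theta|^q/2\}$. As $M\le1$, this set contributes a bounded amount to $E(|\theta-\hat\theta|^\kappa\mid Y)$. Its complement contributes $O(r^\kappa)$. Now (7.7) gives (7.10).

If condition 2 holds, (7.10) applies with $r=\epsilon|\hat\theta|$ for all large $|\hat\theta|$. Hence every Bayes estimate is weakly robust.

Suppose that some Bayes estimate is weakly robust. Choose $r_1\ge1$ with $N(B(0,r_1))\ge e^{-r_1^q}$. By (7.10) with $r=|\hat\theta|+r_1$, the distance $|\tilde\theta-\hat\theta|$ is bounded when $\hat\theta$ is bounded. So for each integer $j\ge1$ there is $c_j\ge1$ such that $|\tilde\theta-\hat\theta|\le c_j+|\hat\theta|/j$ for all $Y$. The function $\omega(t)=\inf_j(c_j+t/j)$ is a gauge, and the estimate is $\omega$-robust. Theorem 1 gives condition 3.

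Finally, assume condition 3. For large $|x|$, the point $z$ in (2.6) satisfies $B(z,1)\subset B(x,\epsilon|x|)$ and $-\log M(z)=o(|x|^q)$. Together with the polynomial upper bound in (7.6), this gives condition 2. ∎
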